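# On full efficiency gains when the target distribution is only known to be symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tiny target sample of size $n_0$ and a massive auxiliary sample of size $n_1$, linked by an unknown logistic odds model. If the target is Gaussian, its variance can be estimated at the rate of the auxiliary sample. We show that this full efficiency gain holds uniformly over light-tailed, centrally symmetric targets of unknown shape, once $n_0$ passes a sharp threshold. In every fixed dimension, the minimax squared error for the covariance matrix is of order
$$
n_1^{-1}+\exp\{-\pi\sqrt{n_0/2}+O(n_0^{1/4})\},
$$
so the threshold is $n_0\sim(2/\pi^2)\log^2 n_1$. In one dimension, the mean, the odds slope and the distribution function also attain the auxiliary rate at every such target except the Gaussian. We give matching minimax bounds for the mean near the Gaussian, up to multiplicative constants and the constant in one exponent.

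## 1 Introduction

A small sample from a population of interest often comes with a much larger sample from a biased version of that population. Chen [3] showed that some target parameters can then be estimated at the rate of the large sample, and called this the *full efficiency gain*. The leading example is the variance of a Gaussian target under logistic odds. Tilting a Gaussian moves its mean and preserves its variance, so the auxiliary sample estimates the variance directly.

This explanation uses the exact shape of the target, which a tiny sample cannot check. Section 5.4 of [3] argues that the gain is already lost for uniform and Laplace targets. We ask:

> *Does the full efficiency gain survive if we only know that the target is symmetric? If so, how many target observations does it take?*

### 1.1 Motivating example: a Gaussian with ripples

Let $\phi$ be the standard normal density. For $0<u\le1$ and $0<a\le 1/2$, consider
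$$
g_0(x)\propto\phi(x)\{1+a\cos(\pi x/u)\},\qquad g_u(x)\propto\phi(x-u)\{1+a\cos(\pi x/u)\}. \tag{1}
$$
The first density is symmetric about $0$ and the second about $u$. Each is an exponential tilt of the other, so no amount of auxiliary data can tell which one is the target.

Their variances differ by roughly $e^{-\pi^2/(2u^2)}$. The target sample confuses them with probability roughly $e^{-n_0u^2/8}$. This suggests a mean squared error (MSE) of at least about
$$
\max_u\ \exp\Big(-\frac{\pi^2}{u^2}-\frac{n_0u^2}{8}\Big)=\exp\big(-\pi\sqrt{n_0/2}\big).
$$
Our main theorem confirms this calculation and shows that no other symmetric target is harder.

### 1.2 Related work and main contributions

*Related work.* Logistic odds with an unspecified target form the density ratio model [1, 11]. Zhang and Chen [13] showed that a dominant auxiliary sample then gives parametric efficiency at the rate $n_0^{-1/2}$. The nonparametric density estimator of [3] has the same limit. Ma, Zhuang and Liu [9] show, for an entropic transport cost, that the rate can change when the tilt has no first-order effect. The full efficiency theorems of [3] assume exponential families or finite mixtures of them.

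Symmetry has been used before to correct a single biased sample. Ma, Kim and Genton [8] construct semiparametric efficient estimators of the center, and Miratrix, Wager and Zubizarreta [10] derive identification bounds. A tilted symmetric law is skew-symmetric, and Hallin and Ley [6] characterize the known kernels for which such families have singular Fisher information. Ferguson [5] classified the location families that are also exponential families. These results anticipate the special role of the Gaussian below. To our knowledge, the two-sample minimax rates and the thresholds on $n_0$ are new.

We use three classical devices: the periodic perturbation of Stieltjes and Heyde [7], a contour integral of Abel–Plana type, and Stein's equation [2].

*Main contributions.*

- We describe exactly what the auxiliary distribution leaves unidentified in one dimension (Proposition 1).
- We find the minimax risk for the covariance, including the constant in its exponent (Theorem 2). No density, smoothness or separation from the Gaussian is assumed.
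- We show that the whole target distribution has the full efficiency gain at every non-Gaussian univariate target in our model (Theorem 4). This corrects the conclusion of [3, Section 5.4].
- We determine how the risk for the mean depends on the distance to the Gaussian (Theorem 5).

## 2 Background and problem setup

We observe independent IID samples $X_1,\dots,X_{n_0}\sim P_0$ and $Y_1,\dots,Y_{n_1}\sim P_1$ in $\mathbb R^d$, with $1\le n_0\le n_1$. By Tukey's factorization, the logistic odds model means that
$$
P_1(dx)\propto e^{\beta^Tx}P_0(dx).
$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and put $|x|_W=(x^TW^{-1}x)^{1/2}$.

**Assumptions.** Fix $B\ge1$ and $L\ge 1$.

- **(A1)** $X=\mu+Z$, where $Z$ and $-Z$ have the same unknown law $F$.
- **(A2)** $|\mu|\le B$ and $|\beta|\le B$.
- **(A3)** $\mathbb Ee^{7B|Z|}\le L$, and $\Sigma=\mathsf{Cov}(Z)\succeq L^{-1}I$.

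Let $\mathcal P$ be the set of triples $(\mu,\beta,F)$ that satisfy (A1–3). The tail condition gives the inverse odds weights enough moments, and it implies $\Sigma\preceq LI$.

Constants $c,C>0$ may change from line to line. They depend only on $d,B,L$, and on the smoothness $s$ where it appears. In the lower bounds, $L$ is assumed to exceed a constant depending only on $d$, $B$ and, if present, $s$.

For $|t|\le2B$, let $M(t)=\mathbb Ee^{t^TZ}$ and let $\mathbb E_t$ denote expectation under $e^{t^Tz}F(dz)/M(t)$. Write $m_t$ and $\Sigma_t$ for the mean and covariance of this tilted law. We have $1\le M(t)\le L$, and $\log M$ is even with bounded derivatives of order up to four. Also $M(t)\,t^Tm_t=\mathbb E[t^TZ\sinh(t^TZ)]\ge t^T\Sigma t$. Hence
$$
m_t=\Sigma t+O(|t|^3),\qquad t^Tm_t\ge c|t|^2,\qquad \|\Sigma_t-\Sigma\|\le C|t|^2. \tag{2}
$$
In particular, $|m_t|\asymp|t|$.

### 2.1 The unidentifiable set

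For $d=1$, the parameters compatible with the auxiliary distribution are
$$
\mathbb S=\{(m,b)\in\mathbb R^2:\ e^{-bx}P_1(dx)\text{ is finite and symmetric about }m\}.
$$

**Proposition 1.** *Let $d=1$ and assume (A1–3). Exactly one of the following holds.*

1. *$\mathbb S=\{(\mu,\beta)\}$.*
2. *$F(dz)=e^{-z^2/(2\tau)}\nu(dz)$, where $\tau>0$ and $\nu$ is an even measure with a smallest period $2u>0$. In this case $\mathbb S=\{(\mu+ju,\ \beta-ju/\tau):j\in\mathbb Z\}$.*
3. *$F=N(0,\sigma^2)$. In this case $\mathbb S=\{(\mu+u,\ \beta-u/\sigma^2):u\in\mathbb R\}$.*

The third case is the unidentifiable line of [3]. In the second case the false solutions are isolated, so a Fisher information calculation does not detect them. They produce the exponential terms in our risk bounds.

## 3 The symmetry-restoring estimator

The correct inverse odds weights make the auxiliary distribution symmetric. We therefore look for weights that nearly symmetrize the auxiliary sample about a point close to the target sample mean $\bar X$.

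Let $\mathcal H$ be the class of smooth odd functions $h:\mathbb R^d\to\mathbb R$ with $|\partial^\alpha h(z)|\le1+|z|^2$ for $1\le|\alpha|\le d$. We measure asymmetry by
$$
\hat D(m,b)=\sup_{h\in\mathcal H}\Big|\frac1{n_1}\sum_{i=1}^{n_1}h(Y_i-m)e^{-b^TY_i}\Big|.
$$
For $d=1$, this compares the two weighted tails:
$$
\hat D(m,b)=\int_0^\infty(1+r^2)\Big|\frac1{n_1}\sum_{i=1}^{n_1}e^{-bY_i}\{I(Y_i>m+r)-I(Y_i<m-r)\}\Big|\,dr .
$$

Given $\lambda\ge1$ and a matrix $L^{-1}I\preceq W\preceq LI$, take a measurable minimizer
$$
(\hat\mu,\hat\beta)\in\operatorname*{argmin}_{|m|\le B,\ |b|\le B}\ \big\{|m-\bar X|_W+\lambda\hat D(m,b)\big\}. \tag{3}
$$
One exists because the criterion is continuous on a compact set. Let $\hat P_0$ be the probability measure with mass proportional to $e^{-\hat\beta^TY_i}$ at $Y_i$. Let $\hat\Sigma$ be its covariance matrix, with eigenvalues clipped to $[L^{-1},L]$.

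We use two tunings.

- **Covariance tuning.** If $n_0>n_1^{1/3}$, keep only $\lfloor n_1^{1/3}\rfloor$ target observations and redefine $n_0$ accordingly. Put $\lambda=\sqrt{n_1}/n_0$. Solve (3) with $W=I$, and then solve it again with $W$ equal to the resulting $\hat\Sigma$.
- **Mean tuning** ($d=1$). Use all observations, with $W=1$ and $\lambda=\sqrt{n_1/n_0}$.

The accuracy of (3) depends on how much asymmetry is created by an error $t$ in the odds slope. We denote this by
$$
\Delta(t)=\sup_{h\in\mathcal H}|\mathbb E_th(Z-m_t)|.
$$

## 4 Minimax theory of the full efficiency gain

### 4.1 The covariance matrix

Let $R_\Sigma=\inf_{\tilde\Sigma}\sup_{\mathcal P}\mathbb E\|\tilde\Sigma-\Sigma\|^2$, where the infimum is over all estimators.

**Theorem 2 (Sharp threshold for the covariance).** *For all $1\le n_0\le n_1$,*
$$
\frac c{n_1}+e^{-\pi\sqrt{n_0/2}-Cn_0^{1/4}}\ \le\ R_\Sigma\ \le\ \frac C{n_1}+e^{-\pi\sqrt{n_0/2}+Cn_0^{1/4}}.
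$$
*The estimator $\hat\Sigma$ with the covariance tuning attains the upper bound. Consequently, for fixed $\eta\in(0,1)$ and $n_1\to\infty$,*
$$
n_1R_\Sigma=O(1)\ \text{ if }\ n_0\ge(1+\eta)\frac{2}{\pi^2}\log^2n_1,
\qquad
n_1R_\Sigma\to\infty\ \text{ if }\ n_0\le(1-\eta)\frac{2}{\pi^2}\log^2n_1 .
$$

The constant $2/\pi^2$ does not depend on $d$, $B$ or $L$.

The difficulty lies in nearly Gaussian targets. For these, $\beta$ may be estimable only at the rate $n_0^{-1/2}$, and yet the covariance changes under tilting. The bound (2) alone gives an MSE of order $n_1^{-1}+n_0^{-2}$, which would require $n_0\gtrsim\sqrt{n_1}$. The next inequality removes this polynomial requirement.

**Lemma 3.** *Let $\Psi(y)=y^{-2}e^{-\pi^2/(2y^2)}$ and $\Psi(0)=0$. Under (A1–3), for all $|t|\le2B$,*
$$
\|\Sigma_t-\Sigma\|\le C|t|\,\Delta(t)+C\,\Psi(|m_t|_\Sigma).
$$

Up to an exponentially small remainder, a tilt can change the covariance only by creating asymmetry, and the auxiliary sample detects asymmetry at its own rate. The pair (1) has $\Delta=0$ and attains the remainder up to a constant factor.

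**Remark 1 (The role of symmetry).** Without (A1), the minimax MSE is at least $c/n_0$ for every $n_1$. Take a univariate target with nonzero third central moment, and tilt it by $n_0^{-1/2}$. The two targets can share one auxiliary law, and their $n_0$-fold products have bounded Kullback–Leibler (KL) divergence. Their variances differ by order $n_0^{-1/2}$.

### 4.2 The mean and the odds

From here on in this section, $d=1$ and $\sigma^2=\Sigma$. For a Gaussian target, $\mu$ and $\beta$ are limited to the rate $n_0^{-1/2}$ [3]. No other fixed shape has this limitation.

**Theorem 4 (Non-Gaussian targets).** *Fix $(\mu,\beta,F)\in\mathcal P$ with $F$ not Gaussian, and use the mean tuning. If $n_0\to\infty$, however slowly relative to $n_1$, then*
$$
|\hat\mu-\mu|+|\hat\beta-\beta|+\sup_x\big|\hat P_0(-\infty,x]-P_0(-\infty,x]\big|=O_P(n_1^{-1/2}).
$$

**Remark 2 (Uniform and Laplace targets).** Section 5.4 of [3] deduces a slow rate for these targets from the fact that the auxiliary variance depends on $\beta$. However, other features of the auxiliary law identify the parameters. A tilted uniform law still has endpoints $\mu\pm\sigma'$, where $\sigma'$ is the scale parameter. A tilted Laplace log-density has its kink at $\mu$ and slopes $\beta\pm1/\sigma'$. Theorem 4 gives the fast rate in both cases, whenever (A3) holds, without knowledge of the shape.

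Theorem 4 cannot be uniform near the Gaussian. To describe the transition, fix $s>0$, put $k=\lceil s\rceil-1$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\mathcal P(s,\delta)\subset\mathcal P$ be defined by two further conditions.

- **(A4)** $F$ has a density $f$ with $k$ weak derivatives in $L^1$, and $\|f^{(k)}(\cdot+y)-f^{(k)}\|_1\le L|y|^{s-k}$ for all $y$.
- **(A5)** $\|f-\phi_\sigma\|_1\ge\delta$.

**Theorem 5 (Minimax risk for the mean).** *For all $0<\delta\le1/6$ and $1\le n_0\le n_1$,*
$$
c\left\{\frac1{n_0+n_1\delta^2}+\frac{e^{-Cn_0\delta^{2/s}}}{n_0}\right\}
\le\inf_{\tilde\mu}\sup_{\mathcal P(s,\delta)}\mathbb E(\tilde\mu-\mu)^2\le
C\left\{\frac1{n_0+n_1\delta^2}+\frac{e^{-cn_0\delta^{2/s}}}{n_0}\right\}.
$$
*The same bounds hold for $\beta$. The mean tuning, which uses neither $s$ nor $\delta$, attains the upper bounds.*

By the first term, one auxiliary observation is worth about $\delta^2$ target observations. By the second, this value becomes available only after $n_0$ exceeds $\delta^{-2/s}$. Below that size, the risk is of order $1/n_0$ however large $n_1$ is. For fixed $\delta$, an MSE of order $1/n_1$ is attained once $n_0$ is a large multiple of $\log n_1$, and is impossible when $n_0$ is a small multiple.

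## 5 Discussion

### 5.1 The price of an unknown shape

The table lists the target sample size needed for a worst-case MSE of order $1/n_1$.

| Target model | Variance | Mean |
|---|---|---|
| Gaussian [3] | none | order $n_1$ |
| Symmetric | $(2/\pi^2+o(1))\log^2n_1$ | order $n_1$ |
| Symmetric with (A4–5), fixed $\delta$ | at most order $\log n_1$ | order $\log n_1$ |
| No symmetry | order $n_1$ | order $n_1$ |

The variance entry in the third row follows from Theorem 5, (2) and (7) below. In the logarithmic cases, the auxiliary sample supplies the precision. The target sample is needed only to choose among well-separated tilts that all look symmetric.

### 5.2 Limitations

The results assume exact symmetry and a correct odds model. The constant $2/\pi^2$ is asymptotic, and the $O(n_0^{1/4})$ correction may matter at practical sample sizes. We have not found the sharp constant in the exponent of Theorem 5. We also make no claim about the cost of computing (3) when $d>1$.

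## Appendix A: Proofs

### A.1 Proof of Proposition 1

The point $(\mu+u,\beta-t)$ lies in $\mathbb S$ exactly when $e^{tz}F(dz)$ is finite and symmetric about $u$. If $t=0$, this forces $u=0$. If $t>0$, the measure puts more mass on $(0,\infty)$ than on $(-\infty,0)$, so $u>0$. Similarly, $t<0$ gives $u<0$.

Suppose there is such a point with $t\ne0$. Put $\tau=u/t>0$ and $\nu(dz)=e^{z^2/(2\tau)}F(dz)$. Then
$$
e^{tz}F(dz)\propto e^{-(z-u)^2/(2\tau)}\nu(dz).
$$
So $\nu$ is symmetric about both $0$ and $u$, and hence has period $2u$. It follows that $\log F[x,\infty)\sim-x^2/(2\tau)$ as $x\to\infty$. Thus all such points have the same $\tau$ and the same $\nu$.

Conversely, the display shows that each period $2u$ of $\nu$ gives a point $(\mu+u,\beta-u/\tau)\in\mathbb S$. The periods form a nontrivial closed subgroup of $\mathbb R$, which is either a lattice or $\mathbb R$. In the latter case $\nu$ is a multiple of Lebesgue measure, so $F$ is Gaussian. ∎

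### A.2 Two auxiliary lemmas

Write $\bar Z=\bar X-\mu$, $\xi=|\bar Z|$, $\hat u=\hat\mu-\mu$ and $\hat t=\beta-\hat\beta$. By (A3) and Bernstein's inequality,
$$
\mathbb E\xi^4\le Cn_0^{-2},\qquad P(\xi>x)\le Ce^{-cn_0x^2}\quad(0<x\le1). \tag{4}
$$

**Lemma 6.** *There is a random variable $\varepsilon\ge0$ with*
$$
\mathbb E\varepsilon^4\le Cn_1^{-2},\qquad P(\sqrt{n_1}\,\varepsilon>x)\le Ce^{-cx^2}+\frac{C}{n_1x^4}\quad(x>0), \tag{5}
$$
*such that the following holds with $S=\xi+\lambda\varepsilon$. Every solution of (3), for any admissible and possibly data-dependent $W$, satisfies*
$$
|\hat u|_W\le2|\bar Z|_W+C\lambda\varepsilon,\qquad
|\hat u-m_{\hat t}|+\Delta(\hat t)\le CS/\lambda,\qquad
|\hat u|+|\hat t|\le CS, \tag{6}
$$
$$
\|\hat\Sigma-\Sigma\|\le C\varepsilon+C\|\Sigma_{\hat t}-\Sigma\|. \tag{7}
$$

*Proof.* **The auxiliary noise.** Let $\mathbb H$ be the Sobolev space with
$$
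\|g\|_{\mathbb H}^2=\sum_{|\alpha|\le d}\int(\partial^\alpha g)^2e^{-3B|x|}dx .
$$
Sobolev embedding on unit balls gives $|g(x)|\le Ce^{3B|x|/2}\|g\|_{\mathbb H}$. So evaluation at $x$ has a representer $e_x\in\mathbb H$, and $\mathbb E\|e_Y\|_{\mathbb H}^4\le C\,\mathbb Ee^{7B|Z|}\le C$.

Put $V_i=e_{Y_i}-\mathbb Ee_Y$ and $\varepsilon=\|n_1^{-1}\sum_iV_i\|_{\mathbb H}$. Expanding the fourth power gives the first part of (5). The second part follows from the Fuk–Nagaev inequality of Einmahl and Li [4]. For independent centered variables in a separable Banach space, it gives
$$
P\Big(\big\|\textstyle\sum V_i\big\|\ge2\,\mathbb E\big\|\sum V_i\big\|+x\Big)\le\exp\Big(-\dfrac{x^2}{3\sum\mathbb E\|V_i\|^2}\Big)+\dfrac{C\sum\mathbb E\|V_i\|^4}{x^4}.
$$

Let $|m|,|b|\le B$. The functions $h(x-m)e^{-b^Tx}$ with $h\in\mathcal H$, and $x^\alpha e^{-b^Tx}$ with $|\alpha|\le2$, have $\mathbb H$-norm at most $C$. Their sample means are therefore all within $C\varepsilon$ of their expectations. In particular, $|\hat D-D|\le C\varepsilon$, where $D$ is the population version of $\hat D$.

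Since $\mathbb Ee^{-b^TY}\ge c$, the covariance of $\hat P_0$ is within $C\varepsilon$ of $\Sigma_{\hat t}$ when $\varepsilon$ is below a small constant. Clipping is the Frobenius projection onto a bounded convex set containing $\Sigma$. This proves (7) for small $\varepsilon$, and boundedness proves it otherwise.

**The basic inequality.** With $u=m-\mu$ and $t=\beta-b$,
$$
D(m,b)=e^{-b^T\mu}\frac{M(t)}{M(\beta)}\sup_{h\in\mathcal H}|\mathbb E_th(Z-u)|.
$$
Linear functions $h$ give $|u-m_t|\le CD(m,b)$. The gradient bound on $h$ then gives $\Delta(t)\le CD(m,b)$.

Because $D(\mu,\beta)=0$, comparing the minimizer of (3) with $(\mu,\beta)$ yields
$$
|\hat\mu-\bar X|_W+\lambda D(\hat\mu,\hat\beta)\le|\bar Z|_W+C\lambda\varepsilon .
$$
This gives the first two parts of (6). The third follows from them, $\lambda\ge1$ and $|m_t|\asymp|t|$. ∎

The lower bounds use the two-point method [12, Chapter 2]. Suppose two models have data densities $p,p'$ and parameters at distance $r$. Then every estimator has MSE at least $\frac14r^2\int\min(p,p')$ under one of them. Moreover, $\int\min(p,p')\ge\frac12e^{-\mathsf{KL}(p\|p')}$.

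**Lemma 7.** *Let $\omega=\pi/u$ and $q=e^{-\omega^2/2}$. The target $g_0$ with $\beta=0$ and the target $g_u$ with $\beta=-u$ both belong to $\mathcal P$, and they have the same auxiliary law. Their variances are*
$$
1-\frac{aq\omega^2}{1+aq}\qquad\text{and}\qquad 1+\frac{aq\omega^2}{1-aq}.
$$
*Furthermore,*
$$
\int\min\big(g_0^{\otimes n_0},g_u^{\otimes n_0}\big)\ge\exp\Big(-\frac{n_0u^2}8-\frac{\sqrt{n_0}\,u}2-Cn_0u^4\Big). \tag{8}
$$

*Proof.* Embed the pair in the exponential family
$$
g_\theta(x)=e^{\theta x-\Lambda(\theta)}\phi(x)(1+a\cos\omega x),\qquad \Lambda(\theta)=\theta^2/2+\log(1+aq\cos\omega\theta).
$$
Both auxiliary laws equal $g_0$, and the variances are $\Lambda''(0)$ and $\Lambda''(u)$. The centered target densities are
$$
f_\pm(z)=\phi(z)\,\frac{1\pm a\cos\omega z}{1\pm aq}. \tag{9}
$$
Since $\omega\ge\pi$, we have $q<0.008$ and $q\omega^2<0.072$. Thus $f_\pm\le2\phi$, and both variances are within $0.08a$ of $1$. This verifies (A1–3).

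Next, $\cos(\omega u/2)=0$ gives $\sqrt{g_0g_u}\ge e^{-u^2/8}g_{u/2}$. Under $g_{u/2}$, the variable
$$
\log\frac{g_u}{g_0}(X)=u\Big(X-\frac u2\Big)+\log\frac{1+aq}{1-aq}
$$
has mean $O(q)=O(u^4)$ and variance $u^2\Lambda''(u/2)\le u^2$. The sum $T$ of $n_0$ independent copies therefore has $\mathbb E|T|\le\sqrt{n_0}\,u+Cn_0u^4$.

Finally, $\min(p,p')=\sqrt{pp'}\,e^{-|\log(p'/p)|/2}$. So the left side of (8) is at least $e^{-n_0u^2/8}\,\mathbb Ee^{-|T|/2}$, and Jensen's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

Let $t\neq0$. Put $r=|t|$, $\theta=t/r$, $p=m_t/r$ and $\tau=\theta^Tp$. By (2), $|p|\le C$ and $c\le\tau\le C$. Fix a unit vector $v$ and define
$$
G(\zeta)=e^{-\tau\zeta^2/2}\,\mathbb E\Big[\big\{(v^TZ-\zeta v^Tp)^2-v^T\Sigma v\big\}e^{\zeta\theta^TZ}\Big].
$$
This function is analytic for $|\operatorname{Re}\zeta|<3B$, real on the real axis, and even by (A1). With $N=e^{-\tau r^2/2}M(t)\asymp1$,
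$$
G(0)=0,\qquad G(r)=N\,v^T(\Sigma_t-\Sigma)v .
$$
It suffices to bound $|G(r)|$.

**Part 1: the line $\operatorname{Re}\zeta=r$.** Let $U=Z-m_t$ and $y>0$. Since $\tau r=\theta^Tm_t$,
$$
G(r+iy)=Ne^{\tau y^2/2}\,\mathbb E_t\Big[\big\{(v^TU-iyv^Tp)^2-v^T\Sigma v\big\}e^{iy\theta^TU}\Big].
$$
The imaginary part of the expression in square brackets is
$$
\big\{(v^TU)^2-y^2(v^Tp)^2-v^T\Sigma v\big\}\sin(y\theta^TU)-2y(v^Tp)(v^TU)\cos(y\theta^TU).
$$
This is an odd function of $U$. Its derivatives of orders $1,\dots,d$ are bounded by $Cy(1+y)^{d+1}(1+|U|^2)$. For the terms in which the sine is not differentiated, this uses $|\sin(y\theta^TU)|\le y|U|$. Therefore
$$
|\operatorname{Im}G(r+iy)|\le C\Delta(t)\,y(1+y)^{d+1}e^{\tau y^2/2}. \tag{10}
$$

**Part 2: the contour.** Let $H=\pi/(\tau r)$, and let $\mathcal R$ be the rectangle $|\operatorname{Re}\zeta|\le r$, $|\operatorname{Im}\zeta|\le H$. Integrate the odd function
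$$
\frac{G(\zeta)-G(r)}{\sin(\pi\zeta/r)}
$$
counterclockwise around $\mathcal R$. The singularities at $\pm r$ are removable, and the residue at $0$ is $-rG(r)/\pi$. Each vertical side contributes
$$
-2i\int_0^H\frac{\operatorname{Im}G(r+iy)}{\sinh(\pi y/r)}\,dy .
$$
The horizontal sides have total length $4r$, and $|\sin(\pi\zeta/r)|\ge\sinh(\pi H/r)$ on them. Hence
$$
|G(r)|\le\frac2r\int_0^H\frac{|\operatorname{Im}G(r+iy)|}{\sinh(\pi y/r)}\,dy+\frac{4\max_{\mathcal R}|G|}{\sinh(\pi H/r)}. \tag{11}
$$

**Part 3: the two terms.** For $y\le H$ we have $\tau y^2/2\le\pi y/(2r)$. By (10) and the substitution $y=rx$, the first term of (11) is at most
$$
Cr\Delta(t)\int_0^\infty\frac{x(1+x)^{d+1}e^{\pi x/2}}{\sinh\pi x}\,dx\le Cr\Delta(t).
$$

For the second term, $\max_{\mathcal R}|G|\le C(1+H^2)e^{\tau H^2/2}$, and $\tau H^2=\pi H/r=\pi^2/(t^Tm_t)\ge c$. So this term is at most
$$
Cr^{-2}\exp\{-\pi^2/(2t^Tm_t)\}.
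$$
By (2), both $t^Tm_t$ and $|m_t|_\Sigma^2$ are of order $r^2$ and equal $t^T\Sigma t+O(r^4)$. Their reciprocals therefore differ by at most $C$. The last display is thus at most $C\Psi(|m_t|_\Sigma)$. ∎

### A.4 Proof of Theorem 2

Put $y_0=(8\pi^2/n_0)^{1/4}$ and $\gamma=\pi^2/y_0^2=n_0y_0^2/8$, so that $2\gamma=\pi\sqrt{n_0/2}$.

**The lower bound.** Apply Lemma 7 with $a=1/2$ and $u=\min(1,y_0)$. If $d>1$, append independent standard normal coordinates. The variances differ by at least $q=e^{-\pi^2/(2u^2)}$, so (8) gives $R_\Sigma\ge\exp(-2\gamma-Cn_0^{1/4})$.

Next compare the targets $N(0,I)$ and $N(0,(1+n_1^{-1/2})I)$, both with $\beta=0$. There are at most $2n_1$ observations, so the KL divergence is bounded. Hence $R_\Sigma\ge c/n_1$. Averaging the two bounds gives the claim.

**The upper bound: reductions.** At $n_0=\lfloor n_1^{1/3}\rfloor$, the claimed bound is already $O(1/n_1)$. We may therefore assume $n_0^3\le n_1$, so that $\lambda\ge\sqrt{n_0}$. Since the loss is bounded, we may also assume that $n_0$ exceeds any given constant.

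Let $\hat y=|m_{\hat t}|_\Sigma$ for the second pass. Lemmas 3 and 6 give
$$
\|\hat\Sigma-\Sigma\|\le C\varepsilon+CS^2/\lambda+C\Psi(\hat y).
$$
By (4) and (5), $\mathbb ES^4\le Cn_0^{-2}$. Since $\lambda^2=n_1/n_0^2$, the first two terms have second moments at most $C/n_1$. It remains to bound $\mathbb E\Psi(\hat y)^2$.

**The upper bound: a good event.** Let
$$
\mathcal E=\{\xi\le C_0n_0^{-1/4},\ \lambda\varepsilon\le n_0^{-1/2}\}.
$$
For a large constant $C_0$, (4) and (5) give $P(\mathcal E^c)\le Ce^{-3\sqrt{n_0}}+C/n_1$. As $\Psi$ is bounded and $3>\pi/\sqrt2$, the contribution of $\mathcal E^c$ is within the claimed bound.

On $\mathcal E$, apply (2), (6) and (7) to the first pass. They show that the matrix used in the second pass satisfies $\|W-\Sigma\|\le C(\varepsilon+S^2)\le Cn_0^{-1/2}$. Applying (6) to the second pass now gives $\hat y\le2|\bar Z|_\Sigma+Cn_0^{-1/2}$.

Let $\mathcal N$ be an $n_0^{-1/4}$-net of the unit sphere with at most $(3n_0^{1/4})^d$ points. Since $|\bar Z|_\Sigma\le Cn_0^{-1/4}$ on $\mathcal E$, we obtain on this event
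$$
\hat y\le2\max_{v\in\mathcal N}v^T\Sigma^{-1/2}\bar Z+Cn_0^{-1/2}. \tag{12}
$$

**The upper bound: the exponent.** Separating $y\le n_0^{-1/2}$ from $y>n_0^{-1/2}$ gives
$$
\Psi(y)^2\le Ce^{-n_0}+n_0^2e^{-\pi^2/y^2}.
$$
The convex function $\pi^2/y^2$ lies above its tangent at $y_0$, so $\pi^2/y^2\ge3\gamma-n_0y_0y/4$. Together with (12), this yields
$$
\mathbb E\big[e^{-\pi^2/\hat y^2};\mathcal E\big]\le e^{-3\gamma+Cn_0^{1/4}}\sum_{v\in\mathcal N}M\big(y_0\Sigma^{-1/2}v/2\big)^{n_0}.
$$
Because $\log M(t)=t^T\Sigma t/2+O(|t|^4)$, each summand is at most $\exp(n_0y_0^2/8+Cn_0y_0^4)\le Ce^{\gamma}$. Absorbing powers of $n_0$ into $e^{Cn_0^{1/4}}$, we conclude that
$$
\mathbb E\Psi(\hat y)^2\le C/n_1+e^{-2\gamma+Cn_0^{1/4}}.
$$
This proves the upper bound. The threshold follows by comparing $2\gamma$ with $\log n_1$. ∎

### A.5 Proof of Theorem 4

Suppose that, for some $\kappa,\rho\in(0,1]$,
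$$
\Delta(t)\ge\kappa|t|\qquad\text{whenever }|t|\le\rho. \tag{13}
$$
On the event $S\le c\rho$, (6) gives $|\hat t|\le\rho$. Then (2), (6) and (13) give
$$
|\hat u|+|\hat t|\le CS\min\{1,(\lambda\kappa)^{-1}\}. \tag{14}
$$

To verify (13), let $\varphi$ be the characteristic function of $F$. The map $t\mapsto\mathbb E_t\sin\{y(Z-m_t)\}$ vanishes at $t=0$, and its derivative there is $-\varphi'(y)-\sigma^2y\varphi(y)$. If this were zero for every $y$, then $F$ would be Gaussian. So (13) holds with constants depending on $F$.

Under the mean tuning, $S=O_P(n_0^{-1/2})$ and $S/\lambda=O_P(n_1^{-1/2})$. Hence (14) holds with probability tending to one, and $|\hat u|+|\hat t|=O_P(n_1^{-1/2})$.

The functions $y\mapsto e^{-by}I(y\le x)$, with $|b|\le B$ and $x\le\infty$, form a VC-subgraph class with a $P_1$-square-integrable envelope. The distribution function of $\hat P_0$ is therefore uniformly within $O_P(n_1^{-1/2})$ of that of $P_0$ tilted by $\hat t$. This tilt is within $C|\hat t|$ of $P_0$ in total variation. ∎

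### A.6 Proof of Theorem 5

**Part 1: the risk under (13).** Put $V=\sqrt{n_1}\,\varepsilon$, so that $S=\xi+V/\sqrt{n_0}$ and $\mathbb ES^2\le C/n_0$. The Cauchy–Schwarz inequality with (4), and integration of the tail bound in (5), give
$$
\mathbb E[\xi^2;\xi>x]\le\frac C{n_0}e^{-cn_0x^2}\quad(0<x\le1),\qquad \mathbb E[V^2;V>x]\le Ce^{-cx^2}+\frac C{n_1}\quad(x>0).
$$
Hence $\mathbb E[S^2;S>c\rho]\le Cn_0^{-1}e^{-cn_0\rho^2}+C/n_1$. Use (14) when $S\le c\rho$, and the last part of (6) otherwise. This gives
$$
\mathbb E(\hat u^2+\hat t^2)\le\frac C{n_0+n_1\kappa^2}+\frac{C}{n_0}e^{-cn_0\rho^2}. \tag{15}
$$

**Part 2: a quantitative form of (13).** Let $\psi=f-\phi_\sigma$ and $\delta_f=\|\psi\|_1\in[\delta,2]$. We show that (13) holds with $\kappa=c\delta_f$ and $\rho=c\delta_f^{1/s}$. The upper bound then follows from (15).

Take a smooth, even, compactly supported kernel $K$ that integrates to one and has vanishing moments of orders $1,\dots,k$. Write $K_r=r^{-1}K(\cdot/r)$. Taylor's formula and (A4) give $\|K_r*\psi-\psi\|_1\le Cr^s$.

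Choose $r=c\delta_f^{1/s}\le1$ so that this is at most $\delta_f/2$, and set $w=K_r*\operatorname{sgn}(K_r*\psi)$. Then $w$ is smooth and even, and
$$
|w|\le C,\qquad|w'|\le C/r,\qquad\int w\psi=\|K_r*\psi\|_1\ge\delta_f/2 .
$$

Let $h$ be the bounded solution of Stein's equation
$$
zh(z)-\sigma^2h'(z)=w(z)-\int w\phi_\sigma .
$$
It is smooth and odd. For $\sigma=1$, the standard bounds [2, Lemma 2.4] give $\|h\|_\infty,\|h'\|_\infty\le4\|w\|_\infty$ and $\|h''\|_\infty\le2\|w'\|_\infty$. After rescaling, $|h|+|h'|\le C$ and $|h''|\le C/r$. In particular, $h/C\in\mathcal H$.

Define
$$
J_1(t)=\mathbb E[h(Z-\sigma^2t)e^{tZ}],\qquad J_2(t)=\mathbb E[(Z-\sigma^2t)e^{tZ}]=M(t)(m_t-\sigma^2t).
$$
Both expectations vanish identically if $f$ is replaced by $\phi_\sigma$. They can therefore be written as integrals against $\psi$. We have
$$
J_1(0)=J_2(0)=J_2'(0)=0,\qquad J_1'(0)=\int w\psi\ge\delta_f/2 .
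$$

To bound the second derivatives, let $\ell=\log(6/\delta_f)>1$ and note that $r\ell^3\le C$. For $|t|\le r$ and $0\le j\le3$,
$$
\int(1+|z|)^je^{|tz|}|\psi|\le C\ell^j\delta_f+Ce^{-\ell}\int e^{3|z|}|\psi|\le C\ell^j\delta_f ,
$$
where we split the integral at $|z|=\ell$. It follows that
$$
|J_1''(t)|+|J_2''(t)|\le C\int\{(1+|z|)^3+r^{-1}\}e^{|tz|}|\psi|\le C\delta_f/r .
$$
Since $h$ is Lipschitz, Taylor's theorem gives
$$
C\Delta(t)\ge M(t)|\mathbb E_th(Z-m_t)|\ge|J_1(t)|-C|J_2(t)|\ge\delta_f|t|\Big(\frac12-\frac{C|t|}r\Big).
$$
This proves (13) with the stated $\kappa$ and $\rho$.

**Part 3: the rippled densities belong to $\mathcal P(s,\delta)$.** Take $a=3\delta$ and $\delta^{1/s}\le u\le1$ in (9). For $\chi(z)=\phi(z)\cos\omega z$,
$$
\|\chi^{(k)}(\cdot+y)-\chi^{(k)}\|_1\le C_s\,\omega^k\min(1,\omega|y|)\le C_s\,\omega^s|y|^{s-k},
$$
where $C_s$ depends only on $s$. Since $a\omega^s\le3\pi^s$, (A4) holds for large $L$.

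For (A5), direct integration gives
$$
\Big|\int f_\pm(z)\cos\omega z\,dz-q\Big|=\frac{a(1-q^2)^2}{2(1\pm aq)}\ge0.49a .
$$
If $\sigma^2$ is the variance of $f_\pm$, then
$$
\Big|\int\phi_\sigma(z)\cos\omega z\,dz-q\Big|=\big|e^{-\sigma^2\omega^2/2}-e^{-\omega^2/2}\big|\le|\sigma^2-1|\le0.08a .
$$
Hence $\|f_\pm-\phi_\sigma\|_1\ge a/3=\delta$.

**Part 4: the lower bounds.** First apply Lemma 7 with $u=\max(\delta^{1/s},n_0^{-1/2})$. The means differ by $u$, and $1\le n_0u^2\le1+n_0\delta^{2/s}$. By (8), the minimax risk is at least
$$
\tfrac14u^2e^{-Cn_0u^2}\ge cn_0^{-1}e^{-Cn_0\delta^{2/s}}.
$$

Next fix the shape $f_+$ with $u=1$. Compare $(\mu,\beta)=(0,0)$ with $(\theta,-\theta)$, where $\theta=(n_0+n_1\delta^2)^{-1/2}$. Since $(\log f_+)''$ is bounded, the two targets have KL divergence at most $C\theta^2$. The auxiliary density in the second model is
$$
\phi(x)\,\frac{1+a\cos\pi(x-\theta)}{1+aq\cos\pi\theta}.
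$$
Its ratio to the auxiliary density in the first model is $1+O(a\theta)$, uniformly in $x$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $C\delta^2\theta^2$. The total KL divergence is thus bounded, and the minimax risk is at least $c\theta^2$.

Averaging the two bounds proves the claim for $\mu$. In both pairs the values of $\beta$ differ by the same amount as those of $\mu$, so it also holds for $\beta$. ∎

## References

[1] J. A. Anderson. Multivariate logistic compounds. *Biometrika*, 66:17–26, 1979.

[2] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[3] Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.

[4] U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. *Transactions of the American Mathematical Society*, 360:6677–6693, 2008.

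[5] T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001, 1962.

[6] M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information – a tale of two densities. *Bernoulli*, 18:747–763, 2012.

[7] C. C. Heyde. On a property of the lognormal distribution. *Journal of the Royal Statistical Society B*, 25:392–393, 1963.

[8] Y. Ma, M. Kim and M. G. Genton. Semiparametric efficient and robust estimation of an unknown symmetric population under arbitrary sample selection bias. *Journal of the American Statistical Association*, 108:1090–1104, 2013.

[9] Y. Ma, W. Zhuang and H. Liu. Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261, 2026.

[10] L. W. Miratrix, S. Wager and J. R. Zubizarreta. Shape-constrained partial identification of a population mean under unknown probabilities of sample selection. arXiv:1706.07550, 2017.

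[11] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85:619–630, 1998.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. G. Zhang and J. Chen. Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103, 2023.
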